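\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Loss}{\textit{Loss}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spr}{spr}

\title{Proving an Exact Law for the Interactions and Transferability\\ of Adversarial Attacks on Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The game-theoretic explanation of adversarial transferability by Zhang et al.\ rests on a theorem that the multi-step attack creates a larger sum of interactions than the single-step attack. That theorem replaces the loss by a convex quadratic, freezes the ReLU gates, and drops the sign and clip operations. Its equal-norm case is not fully proved. We first prove the equal-norm case, with a sharp margin and for indefinite Hessians too. We then remove all three simplifications for infinitely wide random ReLU networks of any depth, with high-dimensional inputs and a small constant per-pixel budget. For a broad class of attacks, we obtain the leading term of every interaction in closed form. The multi-step attack strictly enlarges the interaction of \emph{every pair of units in every context}, and not only their sum. We also compute the transfer to a correlated network. Any attack in the class that transfers better than long-run PGD, to second order in the budget, must reduce interactions by a proportional amount. For noise-free attacks that probe inside the budget, we find the sharp trade-off and an optimal attack.
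\end{abstract}

\section{Introduction}

A perturbation crafted on one deep neural network (DNN) often fools another. Many techniques strengthen this effect~\cite{mi,vr,il,rap}. Wang et al.~\cite{wang} and Zhang et al.~\cite{zhang} traced their success to one cause: they lower the Shapley interactions between regions of the perturbation. The central comparison is Theorem~2 of~\cite{zhang}, according to which the multi-step attack has a larger sum of interactions than the single-step attack.

However, this comparison is made on a quadratic stand-in for the DNN with frozen gates. Each logit of a ReLU network with frozen gates is affine, so all interactions in that theory come from the final softmax. In addition, the link to transferability is argued informally. We ask for a proof that meets three requirements.

\textit{Requirement 1:} Gates may switch, and the network is not replaced by a Taylor polynomial.

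\textit{Requirement 2:} The attack keeps its sign and clip operations and its finite number of steps.

\textit{Requirement 3:} Transferability is computed on a second network.

Under the first two requirements, the comparison is false for some networks (Section~\ref{sec:multi}). We therefore study typical ones, namely wide networks with Gaussian weights.

\textbf{Using the probing measure to describe an attack.}
Near an input, the gradient of a wide ReLU network fluctuates like a Brownian motion. We show that the interactions are then determined by one probability measure, which records where the gradients that decide the final perturbation were evaluated. Interactions grow as this measure moves from the clean input towards the boundary of the budget. The gain in transferability is controlled by its spread. Our results come in four parts.

\textbf{1. Completing the quadratic theory.}
Theorem~\ref{thm:quad} implies both cases of \cite[Theorem~2]{zhang}, including the equal-norm case, whose proof is acknowledged there to be incomplete. It needs no convexity and gives a sharp margin.

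\textbf{2. Comparing every interaction on deep ReLU networks.}
Theorems~\ref{thm:law} and~\ref{thm:main} are our main results. Every interaction is negative for the single-step attack and strictly larger for the multi-step attack. It is positive and largest for long-run PGD.

\textbf{3. Proving that better transfer requires smaller interactions.}
Earlier proofs treat methods one at a time. Theorem~\ref{thm:transfer} treats a whole class, and we also show that its converse fails.

\textbf{4. Finding the best trade-off.}
For noise-free attacks that probe inside the budget, a relative reduction $p\le1/2$ of interactions permits a normalized transfer gain of $p(1-p)$ and no more (Theorem~\ref{thm:front}).

\textbf{Scope.}
Parts 2--4 concern binary classifiers with random weights at infinite width. The input dimension tends to infinity, and the per-pixel budget is below a constant that does not depend on it. We make no claim about trained networks, or about methods that alter back-propagation or retrain the source.

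\section{Related work}

\textbf{Adversarial transferability.}
The basic attacks are the single-step sign attack~\cite{fgsm} and PGD~\cite{pgd}. Momentum~\cite{mi}, noise averaging~\cite{vr}, intermediate-level objectives~\cite{il}, reverse perturbations~\cite{rap}, and prediction-correction~\cite{pc} improve their transfer in experiments. The idea that averaging removes the model-specific part of a gradient is due to Wu et al.~\cite{vr}. Yang et al.~\cite{trs} bound transferability through smoothness and gradient similarity.

\textbf{Interaction.}
The interaction index is that of Grabisch and Roubens~\cite{gr}. Wang et al.~\cite{wang} first compared attacks by this index, and Zhang et al.~\cite{zhang} extended the comparison to twelve methods. The recent comparison of Shen et al.~\cite{shen} still omits sign and clip. Ren et al.~\cite{ren} found that attacks mainly affect high-order interactions between input variables, which is similar in spirit to Theorem~\ref{thm:main}(iii).

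\textbf{Random networks.}
One gradient step is known to fool a random network~\cite{bbc,mw}. There the per-pixel budget vanishes with the dimension, whereas in our regime a constant fraction of the gates switch. We use the Gaussian conditioning method of~\cite{bolt,bm}, which was applied to spin glasses in~\cite{ams} and to isotropic Gaussian functions in~\cite{bd}. The theorem of~\cite{bd} covers algorithms that stay in the span of the starting point and past gradients. Sign attacks leave this span, so we prove the version that we need.

\section{The relationship between transferability and interactions}

\textbf{Attacking utility.}
Split the coordinates of the input $x\in\R^n$ into $K\ge2$ regions of equal size, the perturbation units, indexed by $\Omega=\{1,\dots,K\}$. Let $\delta^{(S)}$ be the perturbation $\delta$ with the units outside $S\subseteq\Omega$ set to zero, and put $v(S)=\Loss(x+\delta^{(S)})-\Loss(x)$. We write $|\cdot|$ for the Euclidean norm. We impose no box constraint on pixel values.

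\textbf{Source and target networks.}
Let $h$ be the logit margin of the wrong class in a bias-free ReLU network with $L\ge1$ hidden layers. The weights are independent centered Gaussians, with variance $1/n$ in the first layer and $2/\text{width}$ afterwards. The target $\tilde h$ has the same law, and each of its weights has correlation $\varrho_0\in(0,1)$ with the matching weight of $h$. At infinite width these networks become Gaussian processes~\cite{cho,lee}, and we work with this limit. Put $f=\sqrt n\,h$ and $\tilde f=\sqrt n\,\tilde h$. We use only the following properties, which are checked in Appendix~\ref{app:limit} with $c=L/\pi$.

\begin{assumption}\label{ass}
The pair $(f,\tilde f)$ is centered and jointly Gaussian. With $q=\cos\angle(y,y')$, each of $f,\tilde f$ has covariance $|y||y'|\xi(q)$, and their cross-covariance is $|y||y'|\tilde\xi(q)$. Here $\xi(q)=\sum_ka_kq^k$ with $a_k\ge0$. The function $\Psi(\vartheta)=\xi'(\cos\vartheta)$ is $C^1$ on $[0,\pi/2]$, with $\Psi(0)=1$ and $c:=-\Psi'(0)>0$. Finally, $\tilde\xi\in C^2[0,1]$ and $\varrho:=\tilde\xi'(1)>0$.
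\end{assumption}

The input is deterministic with $|x|^2=n$. As $n\to\infty$ with $K$ fixed, the empirical law of the pairs (pixel value, region) is assumed to converge in the 2-Wasserstein distance. We take the rescaled margin $\Loss=f/n$, and we define the transfer utility $T=[\tilde f(x+\delta)-\tilde f(x)]/n$. Margins are also the utilities measured in~\cite{wang}.

\begin{definition}\label{def}
A \emph{sign-based attack} with budget $\epsilon$ draws independent standard Gaussian vectors $\zeta_1,\dots,\zeta_k$ ($k\ge0$). For $t=0,\dots,m-1$, it computes
\[
s_t=\sign\Big(\sum_{j\in J_t}w_j\nabla f(x+\epsilon y_j)\Big),\qquad y_j=\Phi_j(s_0,\dots,s_{t-1})+\sum_l\sigma_{jl}\zeta_l ,
\]
and it outputs $\delta=\epsilon\,\Phi(s_0,\dots,s_{m-1})$. The $J_t$ are disjoint finite sets, and the weights $w_j>0$ sum to one on each $J_t$. The $\Phi_j$ and $\Phi$ are odd real functions of sign patterns, applied coordinatewise. The function $\Phi$ is nondecreasing in each argument, with $\Phi(1,\dots,1)=1$. None of these data depend on $n$ or $\epsilon$.
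\end{definition}

A query may repeat an earlier one, so momentum is allowed. The single-step attack is $\delta=\epsilon\sign\nabla f(x)$. The multi-step attack $\mathrm{PGD}(N,m)$, with $m\ge N\ge2$, starts from $\delta_0=0$ and performs $m$ updates
\[
\delta_{t+1}=\mathrm{clip}_{[-\epsilon,\epsilon]}\big(\delta_t+\tfrac{\epsilon}{N}\sign\nabla f(x+\delta_t)\big).
\]
We call it \emph{saturated} if $m\ge3N$. The step size and step count in the experiments of~\cite{zhang} correspond to $N=8$ and $m=100$.

A statement holds \emph{with high probability} (w.h.p.) if there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, its probability tends to one as $n\to\infty$.

\subsection{Interactions}

The interaction of units $a\ne b$ in the context $S\subseteq\Omega\setminus\{a,b\}$ is
\[
\Delta v(a,b|S)=v(S\cup\{a,b\})-v(S\cup\{a\})-v(S\cup\{b\})+v(S).
\]
Its mean over $|S|=s$ is the order-$s$ interaction $I^{(s)}_{ab}$. The mean of these over $s=0,\dots,K-2$ is the Shapley interaction $I_{ab}$. By the efficiency of the Shapley value~\cite{wang,zhang}, the total interaction is
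\begin{equation}\label{eq:total}
I:=\sum_{a\ne b}I_{ab}=\sum_{a\in\Omega}\big[v(\Omega)-v(\Omega\setminus\{a\})-v(\{a\})\big].
\end{equation}
An inequality for every $\Delta v(a,b|S)$ implies the same inequality for all $I^{(s)}_{ab}$, all $I_{ab}$, and $I$.

\subsection{Multi-step attack vs.\ single-step attack}\label{sec:multi}

\textbf{The quadratic model.}
Zhang et al.\ assume $\Loss(x+\delta)=\Loss(x)+g^T\delta+\frac12\delta^TH\delta$. They also count self-interactions, so their sum of interactions is $\delta^TH\delta$. We first settle the comparison in their model.

\begin{theorem}\label{thm:quad}
(\textbf{Sharp comparison at equal norm,} proof in Appendix~\ref{app:quad}.)
Let $g\ne0$ and let $H$ be any symmetric matrix. Let $\delta$ result from $m\ge1$ gradient ascent steps from $0$, of sizes $\alpha_t>0$ with $1+\alpha_t\lambda_{\min}(H)\ge0$, or from their infinite-step limit. Let $\delta^{\rm single}=|\delta|g/|g|$ and $\varphi=\angle(\delta,g)$. Then
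\[
\delta^TH\delta-(\delta^{\rm single})^TH\delta^{\rm single}\ \ge\ |g|\,|\delta|\,\sin\varphi\tan\varphi\ \ge\ 0 .
\]
No continuous function of $\varphi$ that exceeds $\sin\varphi\tan\varphi$ somewhere in $(0,\pi/2)$ can replace it. If $H\succeq0$, the inequality also holds for $\delta^{\rm single}=\beta g$, where $\beta=\sum_t\alpha_t$.
\end{theorem}

\textbf{The comparison fails for some ReLU networks.}
Take two one-pixel units and
\[
\Loss(x+\epsilon y)=y_1+y_2-2\big(y_2-\tfrac1{2N}\big)_++\big(y_1+y_2-\tfrac74\big)_+ .
\]
The single-step attack gives $y=(1,1)$ and $I_{12}=1/4$. Under $\mathrm{PGD}(N,m)$, $y_2$ alternates between $0$ and $1/N$. The last term is never active, so $I_{12}=0$. Some hypothesis on the network is therefore needed, and from now on we use Assumption~\ref{ass}.

\textbf{The probing measure.}
Give query $j$ the \emph{position} $z_j=(\tau_j,\sigma_{j1},\dots,\sigma_{jk})\in\R^{1+k}$, where $\tau_j=\Phi_j(1,\dots,1)$. We identify $\tau\in\R$ with $(\tau,0,\dots,0)$. Thus position $0$ is the clean input, and position $1$ is the boundary of the budget. Write $[z]$ for the point mass at $z$, and let $\mu_t=\sum_{j\in J_t}w_j[z_j]$.

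Next we measure the influence of each step on the output. For $b\in\R^m$, start from $(-1,\dots,-1)$ and switch the entries to $+1$ in decreasing order of $b_t$, breaking ties by index. Let $2d_t(b)$ be the increment of $\Phi$ when entry $t$ is switched. Then $d_t\ge0$ and $\sum_td_t=1$. These are the weights of the Lov\'asz extension~\cite{lov}. Let $\B$ be L\'evy's Brownian motion, the centered Gaussian field with covariance
\[
\mathcal K(z,z')=|z|+|z'|-|z-z'|,
\]
and let $B_t=\int\B\,d\mu_t$. The \emph{probing measure} $\mu$ and the \emph{transfer gain} $\Gamma$ are
\begin{equation}\label{eq:mu}
\mu=\sum_t\pi_t\mu_t\quad\text{with }\pi_t=\E\,d_t(B),\qquad \Gamma=\int|z|\,d\mu-\frac12\,\E\sum_td_t(B)B_t^2 .
\end{equation}
They depend on the attack alone. Let $\spr(\mu)=\frac12\iint|z-z'|\,d\mu(z)\,d\mu(z')$ be the \emph{spread} of $\mu$.

\begin{lemma}\label{lem:mu}
(Proof in Appendix~\ref{app:main}.)
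(a) Always $\Gamma\le\spr(\mu)$. If the $d_t(B)$ are almost surely constant, then $\Gamma=\sum_t\pi_t\spr(\mu_t)$.
(b) The single-step attack has $\mu=[0]$ and $\Gamma=0$. For $\mathrm{PGD}(N,m)$, $\mu$ is supported in $[0,1]$ and $\mu\neq[0]$. If $m=N$, then $\mu$ is uniform on $\{0,\frac1m,\dots,\frac{m-1}m\}$ and $\Gamma=0$. If $m\ge3N$, then $\mu=[1]$ and $\Gamma=0$.
\end{lemma}

Put $\omega=\sqrt{2/\pi}$ and $\rho_\theta(z)=\sqrt{\theta|z-1|^2+(1-\theta)|z|^2}$.

\begin{theorem}\label{thm:law}
(\textbf{Closed form of the attacking game and of the transfer utility,} proof in Appendix~\ref{app:law}.)
For any sign-based attack and all small $\epsilon$, each $v(S)$ and $T$ converge in probability to constants as $n\to\infty$. With $\theta=|S|/K$, these limits satisfy, as $\epsilon\to0$,
\begin{align}
v(S)&=\omega\theta\epsilon+c\,\omega\epsilon^2\,\theta\Big(\Gamma-\int\rho_\theta\,d\mu\Big)+o(\epsilon^2),\label{eq:v}\\
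T&=\varrho\,\omega\epsilon+\varrho\,c\,\omega\epsilon^2\,\Gamma+o(\epsilon^2).\label{eq:T}
\end{align}
By Eq.~\eqref{eq:total}, the limit of the total interaction is
\begin{equation}\label{eq:F}
I=c\,\omega\epsilon^2\int F\,d\mu+o(\epsilon^2),\qquad F=(K-1)\rho_{1-1/K}+\rho_{1/K}-K\rho_1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
(\textbf{The multi-step attack enlarges every interaction,} proof in Appendix~\ref{app:main}.)
Consider a sign-based attack whose probing measure is supported on positions with first coordinate in $[0,1]$. Let $\Delta v^{\rm single}$ and $\Delta v^{\rm sat}$ refer to the single-step attack and to saturated PGD. W.h.p., the following hold for all $a\ne b$ and all $S\subseteq\Omega\setminus\{a,b\}$.
\begin{enumerate}
\item[(i)] If $\mu\ne[0]$, then $\Delta v(a,b|S)>\Delta v^{\rm single}(a,b|S)$. This covers every $\mathrm{PGD}(N,m)$.
\item[(ii)] If $\mu\ne[1]$, then $\Delta v(a,b|S)<\Delta v^{\rm sat}(a,b|S)$.
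\item[(iii)] $\Delta v^{\rm single}(a,b|S)<0<\Delta v^{\rm sat}(a,b|S)$, and the latter increases strictly with $|S|$.
\end{enumerate}
\end{theorem}

These interactions come entirely from switching gates, and their leading term is proportional to the depth $L$. They are also present under the cross-entropy loss $\log(1+e^h)/\sqrt n$. For the single-step attack and PGD, that loss produces the same signs $s_t$. It also has the same limits $v(S)$, because $\log(1+e^h)=h_++O(1)$, $h(x)=O_P(1)$, and \eqref{eq:v} is positive for $S\ne\emptyset$.

The improvement applies to the unsigned attack analyzed in~\cite{zhang} as well.

\begin{proposition}\label{prop:plain}
(Proof in Appendix~\ref{app:main}.)
Let $\delta$ result from $m\ge2$ steps $\delta_{t+1}=\delta_t+\frac\epsilon m\nabla f(x+\delta_t)$ from $\delta_0=0$. Let $\delta^{\rm single}$ be $\epsilon\nabla f(x)$, or the positive multiple of $\nabla f(x)$ with norm $|\delta|$. W.h.p., every $\Delta v(a,b|S)$ is strictly larger for $\delta$ than for $\delta^{\rm single}$.
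\end{proposition}

\subsection{Understanding the negative correlation}

\begin{theorem}\label{thm:transfer}
(\textbf{Better transfer forces smaller interactions,} proof in Appendix~\ref{app:transfer}.)
Take any sign-based attack, and let $M\ge1$ bound $|z|$ and $|z-1|$ on the support of $\mu$. The limits of $I$ and $T$ satisfy
\[
I^{\rm sat}-I\ \ge\ \frac{T-T^{\rm sat}}{4\varrho M^2}-o(\epsilon^2).
\]
In particular, an attack with $\Gamma>0$ has $T>T^{\rm sat}$ and $I<I^{\rm sat}$ w.h.p.
\end{theorem}

\textbf{Discussion on the converse.}
The single-step attack has smaller interactions than saturated PGD, yet both have $\Gamma=0$. At order $\epsilon^2$, reducing interactions is thus necessary for beating PGD, but it is not sufficient.

\section{Unifying transferability-boosting attacks}\label{sec:methods}

Four of the methods studied in~\cite{zhang} fit Definition~\ref{def}, with sign and clip retained. Each modifies $\mathrm{PGD}(N,m)$.

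\textbullet\ \textbf{M1: MI Attack}~\cite{mi} takes the sign of the running average of all gradients so far. As in~\cite{zhang}, the gradients are not normalized individually.

\textbullet\ \textbf{M2: VR Attack}~\cite{vr} averages, at each step, the gradients at $\ell\ge2$ copies of the iterate with fresh Gaussian noise of standard deviation $\sigma\epsilon>0$.

\textbullet\ \textbf{M3: RAP Attack}~\cite{rap} evaluates each gradient after adding a reverse perturbation. This perturbation is found by clipped sign descent from zero with radius $\nu\epsilon$, $0<\nu<1$, using enough steps to reach that radius.

\textbullet\ \textbf{M4: IL Attack}~\cite{il}, in the simplified form of~\cite{zhang}, runs the attack with a weaker budget $\nu\epsilon$, $0<\nu<1$, and multiplies the result by $1/\nu$.

\begin{proposition}\label{prop:methods}
(Proof in Appendix~\ref{app:transfer}.)
(a) For $m\ge3N$, w.h.p.\ each of M1--M4 makes every $\Delta v(a,b|S)$ strictly smaller than $\mathrm{PGD}(N,m)$ does.
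(b) For $m=N$ and for $m\ge5N$, w.h.p.\ the MI Attack has both a smaller $I$ and a larger $T$ than $\mathrm{PGD}(N,m)$. Its gain $\Gamma$ tends to $1/12$ as $m=N\to\infty$.
(c) For $m=N$, the VR Attack has $\Gamma=\sigma(1-1/\ell)/\sqrt2$. For $m\ge3N$, M3 and M4 have $\Gamma=0$.
\end{proposition}

The model therefore accounts for the transfer gains of MI and VR. At this order it does not account for those of RAP and IL.

\section{The best trade-off between interactions and transferability}

Consider attacks with $\mu$ supported in the segment $[0,1]$. Their relative reduction of interactions is
\[
p=\frac{F(1)-\int F\,d\mu}{F(1)-F(0)}=\lim_{\epsilon\to0}\lim_{n\to\infty}\frac{I^{\rm sat}-I}{I^{\rm sat}-I^{\rm single}} .
\]

\begin{theorem}\label{thm:front}
(\textbf{Sharp trade-off,} proof in Appendix~\ref{app:transfer}.)
Every such attack has $\Gamma\le1/4$, and $\Gamma\le p(1-p)$ if $p\le1/2$. For each $p\in[0,1]$, the attack
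\[
\delta=\epsilon\sign\big(p\,\nabla f(x)+(1-p)\nabla f(x+\epsilon\sign\nabla f(x))\big)
\]
has reduction $p$ and gain $\Gamma=p(1-p)$.
\end{theorem}

For $p=1/2$ this is, up to the normalization of the two gradients, the prediction-correction attack of Wan and Huang~\cite{pc}. Theorem~\ref{thm:front} shows that no number of further steps within this class improves on its gain.

\section{Conclusion}

We have proved the equal-norm comparison in the quadratic model with a sharp margin. On wide random ReLU networks, we have computed the attacking game to second order in the budget and strengthened the comparison from one sum to every interaction. In the same model, reducing interactions is necessary but not sufficient for a second-order gain in transfer over saturated PGD. Whether these laws extend to trained networks and to large budgets remains open.

\appendix

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

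We have $\delta=D(H)g$ for a polynomial $D$. After the first step $D=\alpha_0$, and a further step of size $\alpha$ replaces $D$ by $D_+=(1+\alpha\lambda)D+\alpha$. We claim that
\[
D>0\quad\text{and}\quad 0\le D'\le D^2\qquad\text{on }[\lambda_{\min},\infty).
\]
This holds after the first step. Since $1+\lambda D=\prod_t(1+\alpha_t\lambda)\ge0$, we have $D_+=D+\alpha(1+\lambda D)\ge D>0$. Hence
\[
0\le D_+'=\alpha D+(1+\alpha\lambda)D'\le DD_+\le D_+^2 ,
\]
which proves the claim by induction. So $D^2$ and $\lambda+1/D$ are both nondecreasing.

Let $\lambda$ be a random eigenvalue, equal to $\lambda_i$ with probability $(g^Tv_i)^2/|g|^2$, where $(v_i)$ is an orthonormal eigenbasis. Then $|\delta|^2=|g|^2\E D^2$ and $\cos\varphi=\E D/\sqrt{\E D^2}>0$. The left side of the inequality is $|g|^2\Cov(\lambda,D^2)$. Nondecreasing functions of one variable have nonnegative covariance. Together with Jensen's inequality, this gives
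\[
\Cov(\lambda,D^2)\ge-\Cov(1/D,D^2)=\E[1/D]\,\E D^2-\E D\ge\frac{\E D^2}{\E D}-\E D=\sqrt{\E D^2}\,\sin\varphi\tan\varphi .
\]
The infinite-step case follows by taking limits. If $H\succeq0$, then $D\ge\beta$ and $g^THg\ge0$, so $(\beta g)^TH(\beta g)\le|\delta|^2g^THg/|g|^2$. This proves the last assertion.

For sharpness, fix $\varphi_0\in(0,\pi/2)$. Take $H=-\mathrm{diag}(1,1/A)$ with $A$ large, give the second eigenvalue probability $\tan^2\varphi_0/A^2$, and use $\alpha_t=1$. As $m\to\infty$, $D\to-1/\lambda$, and the first inequality above becomes an equality. As $A\to\infty$, both $\E D$ and $\E[1/D]$ tend to $1$, while $\E D^2\to1/\cos^2\varphi_0$. So $\varphi\to\varphi_0$, and the second inequality becomes an equality too. \qed

\section{Dynamics of the attack in high dimension}\label{app:limit}

\subsection{ReLU networks satisfy Assumption~\ref{ass}}

Let $\kappa(\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. For standard Gaussians $G,G'$ with correlation $q$, we have $2\E[G_+G'_+]=\kappa(q)$~\cite{cho}. Applying this layer by layer gives $\xi=\kappa^{\circ L}$ and $\tilde\xi(q)=(\varrho_0\kappa)^{\circ L}(\varrho_0q)$.

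Since $\kappa(0)>0$ and $\kappa'(q)=\frac12+\frac1\pi\arcsin q$, the Taylor coefficients of $\xi$ are nonnegative. The chain rule gives $\Psi(\vartheta)=\prod_{l<L}(1-\vartheta_l/\pi)$, where $\vartheta_0=\vartheta$ and $\cos\vartheta_{l+1}=\kappa(\cos\vartheta_l)$. From $\kappa(1)=\kappa'(1)=1$ we get $\vartheta_{l+1}\sim\vartheta_l$ at $0$. Therefore
\[
d\vartheta_{l+1}/d\vartheta_l=(1-\vartheta_l/\pi)\sin\vartheta_l/\sin\vartheta_{l+1}\to1 .
\]
So $\Psi$ is $C^1$ and $c=L/\pi$. In $\tilde\xi$, the function $\kappa$ is evaluated only inside $(-1,1)$, where it is smooth with positive derivative. This gives the conditions on $\tilde\xi$.

\subsection{Regularity of the gradient}

For vectors, write $\langle y,y'\rangle=y^Ty'/n$, $\|y\|^2=\langle y,y\rangle$, and $\hat y=y/\|y\|$. For scalar random variables, the same symbols refer to $L^2$. Let $\mathbb B=\{y:\|y-x\|\le1/2\}$. Any two points of $\mathbb B$ make an angle $\vartheta\le\pi/3$. Constants $C$ do not depend on $n$ or $\epsilon$.

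Let $\mathsf C(y,y')=\Cov(\nabla f(y),\nabla f(y'))$. Differentiating the covariance of $f$ gives, for $u\in\R^n$,
\begin{align}
\tfrac1n\Cov\big(f(y),u^T\nabla f(y')\big)&=\xi'\langle y,u\rangle+(\xi-q\xi')\|y\|\langle\hat y',u\rangle,\label{eq:c1}\\
\mathsf C(y,y')u&=\xi'u+\xi''\langle\hat y-q\hat y',u\rangle(\hat y'-q\hat y)+(\xi-q\xi')\langle\hat y',u\rangle\hat y,\label{eq:c2}
\end{align}
where $\xi,\xi',\xi''$ are evaluated at $q=\cos\vartheta$. The middle term of \eqref{eq:c2} has operator norm $|\Psi'(\vartheta)|\sin\vartheta$, and it is zero at $q=1$. Eq.~\eqref{eq:c1} holds for $\tilde f(y)$ with $\tilde\xi$ in place of $\xi$.

By \eqref{eq:c2}, the covariance of $\nabla f(y)-\nabla f(y')$ has operator norm at most $C\|y-y'\|$ on $\mathbb B$. Thus $f$ has a version that is $C^1$ there, and we use it. It is positively homogeneous, so $\nabla f$ is constant along rays.

\begin{lemma}\label{lem:reg}
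(a) For $r\le1$,
\[
\E\sup\{\|\nabla f(y)-\nabla f(y')\|:y,y'\in\mathbb B,\ \|y-y'\|\le r\}\le C\sqrt{r\log(2/r)}.
\]
Moreover, $f/n$ and $\tilde f/n$ are $O_P(1)$-Lipschitz on $\mathbb B$ for $\|\cdot\|$.
(b) For a fixed number of points of $\mathbb B$ whose pairwise angles $\vartheta_{ij}$ are bounded away from $0$, the matrices $(\mathsf C(y_i,y_j))_{ij}$ and $(\Psi(\vartheta_{ij}))_{ij}$ have least eigenvalues bounded away from $0$.
\end{lemma}

\begin{proof}
(a) Consider the Gaussian process $\langle\nabla f(y)-\nabla f(y'),u\rangle$ indexed by such $y,y'$ and $\|u\|\le1$. In its canonical metric, the diameter is at most $C\sqrt{r/n}$. The covering number at scale $t/\sqrt n$ is at most $(C/t)^{5n}$, as we see by covering $y,y'$ at scale $t^2/C$ and $u$ at scale $t/C$. Dudley's entropy integral gives the bound. The Lipschitz claim follows from the case $r=1$ and $\E\|\nabla f(x)\|^2\le C$.

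(b) Infinitely many $a_k$ are positive, since otherwise $\Psi'(0)=0$. The matrices for $\xi$ dominate $a_k$ times those for the kernel function $q^k$. For $q^k$ with $k\ge1$, the diagonal blocks dominate the identity, and the off-diagonal blocks have norm $O(k^2q^{k-2})$. It suffices to choose a large $k$ with $a_k>0$.
\end{proof}

\subsection{The scalar limit}

Number the queries in chronological order, and add a query $j=0$ at $x$ itself, with $z_0=0$. Let $(X,\mathsf a)$ follow the limiting law of (pixel value, region), so $\|X\|=1$. Let $Z_1,\dots,Z_k$ be standard Gaussians, independent of each other and of $(X,\mathsf a)$. We define recursively the scalar versions of the query points, gradients, signs, and output. Put $X_0=X$ and, for $j\in J_t$,
\[
X_j=X+\epsilon\Big(\Phi_j(U_0,\dots,U_{t-1})+\sum_l\sigma_{jl}Z_l\Big),\quad U_t=\sign\sum_{j\in J_t}w_jG_j,\quad Y=\Phi(U_0,\dots,U_{m-1}).
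\]
We take $\epsilon$ so small that all $\|X_j-X\|$ and $\epsilon\|Y\|$ are below $1/2$. Let $\vartheta_{ij}$ be the angle between $X_i$ and $X_j$, and let $q_{ij}=\cos\vartheta_{ij}$. Let $(\eta_j)$ be centered jointly Gaussian variables, independent of $(X,\mathsf a,Z)$, with $\E\eta_i\eta_j=\Psi(\vartheta_{ij})$.

If $\vartheta_{ij}=0$ for some $i<j$, we call $j$ \emph{redundant} and set $G_j=G_i$. Otherwise we set
\begin{equation}\label{eq:G}
G_j=\eta_j+O_j,\qquad O_j=\sum_{i<j}R_i(X_j)\,\xi''(q_{ij})\,\frac{\hat X_i-q_{ij}\hat X_j}{\|X_j\|}.
\end{equation}
Here and below, sums over $i$ run over non-redundant queries, and $\sum_iR_i(W)\eta_i$ is the orthogonal projection of $W$ onto the span of the $\eta_i$. Their covariance matrix $\Sigma$ is invertible by the proof of Lemma~\ref{lem:reg}(b). Thus $R_i(W)=\E[A_iW]$, where $A=\Sigma^{-1}\eta$. For redundant $j$ we also write $O_j=G_j-\eta_j$.

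We record two facts. First, suppose that $W$ is a function of $(X,\mathsf a,Z)$ and $(\eta_i)_{i<j}$, as $X_j$ is. Later Gaussian innovations are independent of $W$. So $R_i(W)=0$ for $i\ge j$, and the other $R_i(W)$ do not change when later queries are added. Second, $\sum_{j\in J_t}w_jG_j$ has no atom. Indeed, the latest non-redundant $G_j$ in it contributes a nondegenerate Gaussian innovation that is independent of the rest of the sum.

\begin{lemma}\label{lem:se}
Let $1_S=1\{\mathsf a\in S\}$. As $n\to\infty$, in probability,
\[
v(S)\to\epsilon\sum_iR_i(1_SY)\,\Psi\big(\angle(X+\epsilon1_SY,X_i)\big),\qquad
T\to\epsilon\sum_iR_i(Y)\,\tilde\xi'\big(\cos\angle(X+\epsilon Y,X_i)\big).
\]
\end{lemma}

\begin{proof}
Write $\approx$ when the difference tends to $0$ in $\|\cdot\|$ in probability. We will construct vectors $\boldsymbol\eta_j\in\R^n$ whose rows are i.i.d.\ copies of $(\eta_j)$, independent of the $\zeta_l$. A bold symbol denotes the corresponding scalar variable evaluated coordinatewise on $(x,\text{region},\zeta,\boldsymbol\eta)$. These functions have at most linear growth and are almost surely continuous under the limit law. By the law of large numbers, inner products of bold vectors converge to those of the scalars.

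\emph{Step 1: gradients at the bold points.} We show by induction over non-redundant $j$ that the construction can be made with $\nabla f(\mathbf X_j)\approx\mathbf G_j$. Let $\mathcal F$ be the history before query $j$. It consists of the noise, the earlier observations $\nabla f(\mathbf X_i)$, and the earlier $\boldsymbol\eta_i$. Each query point is determined by the history before it. So the conditional law of $(f,\tilde f)$ is given by Gaussian regression, as if the points were fixed~\cite{bolt,bd}. In particular,
\[
\E[\nabla f(\mathbf X_j)\mid\mathcal F]=\sum_{i<j}\mathsf C(\mathbf X_j,\mathbf X_i)u_i,\quad\text{where}\quad\sum_{i<j}\mathsf C(\mathbf X_{j'},\mathbf X_i)u_i=\nabla f(\mathbf X_{j'})\ \ (j'<j).
\]

Form $A=\Sigma^{-1}\eta$ from the queries before $j$. For $j'\le j$ we have $\langle\mathbf A_i,\mathbf X_{j'}\rangle\to R_i(X_{j'})$, which is $0$ when $i\ge j'$. In particular $\langle\mathbf A_i,\mathbf X_i\rangle\to0$. Eq.~\eqref{eq:c2} therefore gives, for non-redundant $j'\le j$,
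\begin{equation}\label{eq:ansatz}
\sum_{i<j}\mathsf C(\mathbf X_{j'},\mathbf X_i)\mathbf A_i\approx\sum_{i<j}\Psi(\vartheta_{ij'})\mathbf A_i+\mathbf O_{j'} .
\end{equation}
For $j'<j$, the right side is $\boldsymbol\eta_{j'}+\mathbf O_{j'}\approx\nabla f(\mathbf X_{j'})$. Lemma~\ref{lem:reg}(b) then yields $u_i\approx\mathbf A_i$. So the conditional mean is given by \eqref{eq:ansatz} with $j'=j$. There $\sum_{i<j}\Psi(\vartheta_{ij})A_i$ is the regression of $\eta_j$ on the earlier $\eta_i$. Let $\varsigma^2$ be the residual variance of this regression.

Every block $\mathsf C(\mathbf X_i,\mathbf X_{i'})$ preserves the span of $\mathbf X_0,\dots,\mathbf X_j$, and acts on its orthogonal complement as the scalar $\xi'$. Hence the conditional covariance $Q$ of $\nabla f(\mathbf X_j)$ has bounded norm, and off a subspace of dimension at most $j+1$ it is a scalar tending to $\varsigma^2$. Write the centered part of $\nabla f(\mathbf X_j)$ as $Q^{1/2}\gamma$, with $\gamma$ standard Gaussian and independent of $\mathcal F$ (using auxiliary randomness if $Q$ is singular). Then $Q^{1/2}\gamma\approx\varsigma\gamma$. Setting $\boldsymbol\eta_j=\sum_{i<j}\Psi(\vartheta_{ij})\mathbf A_i+\varsigma\gamma$ completes the induction.

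\emph{Step 2: values at the bold points.} Condition on all queries, and let $y=x+\epsilon\mathbf 1_S\mathbf Y$. The conditional variances of $f(y)/n$ and $\tilde f(y)/n$ are $O(1/n)$. By \eqref{eq:c1}, $u_i\approx\mathbf A_i$, and $\langle\mathbf A_i,\mathbf X_i\rangle\to0$, their conditional means converge to the stated sums, with $S=\Omega$ for $\tilde f$. Also $f(x)/n$ and $\tilde f(x)/n$ tend to $0$.

\emph{Step 3: the actual attack.} Suppose that $s_{t'}\approx\mathbf U_{t'}$ for $t'<t$. Then $x+\epsilon y_j\approx\mathbf X_j$ for $j\in J_t$. Lemma~\ref{lem:reg}(a) gives $\nabla f(x+\epsilon y_j)\approx\mathbf G_j$. For redundant $j$, we also use that $\nabla f$ is constant along rays. Since $\sum_{j\in J_t}w_jG_j$ has no atom at $0$, we get $s_t\approx\mathbf U_t$. By induction $\delta\approx\epsilon\mathbf Y$, and the Lipschitz bound carries Step 2 over to $x+\delta^{(S)}$.
\end{proof}

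\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Put $\Lambda_1(b)=\sum_td_t(b)b_t$ and $\Lambda_2(b)=\sum_td_t(b)b_t^2$. The sum of $d_t$ over a block of tied entries does not depend on the order inside the block. So $\Lambda_2$ is continuous and $\Lambda_1$ is Lipschitz. Each difference $B_t-B_{t'}$ is either identically zero or almost surely nonzero. Hence $d(B)$ is locally constant almost everywhere on the support of $B$, and Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[\B(z)\Lambda_1(B)]=\sum_t\pi_t\E[\B(z)B_t]=\int\mathcal K(z,z')\,d\mu(z').
\end{equation}

We now let $\epsilon\to0$ in Lemma~\ref{lem:se}. Write $\bar\eta_t=\sum_{j\in J_t}w_j\eta_j$ and $\bar O_t=\sum_{j\in J_t}w_jO_j$. All angles are $O(\epsilon)$. So $\|\eta_j-\eta_0\|=O(\sqrt\epsilon)$, and the density of $\bar\eta_t$ is at most $1$ for small $\epsilon$.

\textbf{Step 1: the coefficients $R_i$ are bounded.}
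This needs an argument because $\Sigma$ is nearly singular. Fix $(X,\mathsf a,Z)$ and a sign pattern $(e_0,\dots,e_t)$. Each $\bar O_{t'}$ is determined by $X$, $Z$, and the earlier signs. So the event $\{(U_0,\dots,U_t)=e\}$ has the form
\[
\{\eta\in P\}=\bigcap_{t'\le t}\{e_{t'}(\bar\eta_{t'}+b_{t'})>0\}
\]
with constants $b_{t'}$. The quantity $\E[A_i1\{\eta\in P\}]$ is the derivative of $\Pr(\eta\in P)$ with respect to the mean of $\eta_i$. Shifting this mean by $r$ moves each $\bar\eta_{t'}$ by at most $|r|$, and so changes the probability by at most $m|r|$. Sum over the finitely many patterns, and use $R_i(X)=R_i(Z_l)=0$. This gives $|R_i(1_SY)|\le C$ and $|R_i(X_j)|\le C\epsilon$. Since $\xi''(q_{ij})\|\hat X_i-q_{ij}\hat X_j\|=|\Psi'(\vartheta_{ij})|$, Eq.~\eqref{eq:G} gives $\|O_j\|\le C\epsilon$.

\textbf{Step 2: the geometry of the queries.}
Let $\mathcal E$ be the event that $U_t\ne\sign\bar\eta_t$ for some $t$. On $\mathcal E$, we have $|\bar\eta_t|\le|\bar O_t|$ for some $t$. Thus
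\[
\Pr(\mathcal E)\le\sum_t\big[\Pr(|\bar\eta_t|\le\epsilon^{2/3})+\Pr(|\bar O_t|>\epsilon^{2/3})\big]\le C\epsilon^{2/3}.
\]
With probability tending to one, all $U_t$ therefore equal $U:=\sign\eta_0$. By oddness, in $L^2$,
\[
X_j=X+\epsilon\Big(\tau_jU+\sum_l\sigma_{jl}Z_l\Big)+o(\epsilon),\qquad Y=U+o(1).
\]
The variables $U,Z_1,\dots,Z_k$ are centered, orthonormal, and independent of $(X,\mathsf a)$, and $\Pr(\mathsf a\in S)=\theta$. It follows that
\begin{equation}\label{eq:angles}
\vartheta_{ij}=\epsilon|z_i-z_j|+o(\epsilon),\qquad\angle(X+\epsilon1_SY,X_i)=\epsilon\rho_\theta(z_i)+o(\epsilon).
\end{equation}

Define $\B^\epsilon_j$ by $\eta_j=\Psi(\vartheta_{0j})\eta_0+\sqrt{c\epsilon}\,\B_j^\epsilon$. The vector $\B^\epsilon$ is independent of $\eta_0$, and
\[
\E\B_i^\epsilon\B_j^\epsilon=\frac{\Psi(\vartheta_{ij})-\Psi(\vartheta_{0i})\Psi(\vartheta_{0j})}{c\epsilon}\to\mathcal K(z_i,z_j).
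\]
Put $B_t^\epsilon=\sum_{j\in J_t}w_j\B_j^\epsilon\big/\sum_{j\in J_t}w_j\Psi(\vartheta_{0j})$. Then $(\B^\epsilon,B^\epsilon)$ converges in law to $((\B(z_j))_j,B)$, with all moments bounded. Moreover, $\sign\bar\eta_t=\sign(\eta_0+\sqrt{c\epsilon}B_t^\epsilon)$.

\textbf{Step 3: correlations of the output.}
Let $\bar Y=\Phi(\sign\bar\eta_0,\dots,\sign\bar\eta_{m-1})$. Then
\[
\bar Y=\sum_td_t(B^\epsilon)\sign(\eta_0+\sqrt{c\epsilon}B_t^\epsilon),
\]
because both sides, as functions of $\eta_0$, start at $-1$ and have the same jumps. For real $b$,
\[
\E\sign(\eta_0+b)=\omega b+O(|b|^3),\qquad\E[\eta_0\sign(\eta_0+b)]=\omega e^{-b^2/2}.
\]
Condition on $\B^\epsilon$, and use that $\eta$ is independent of $\mathsf a$. We obtain the following two formulas with $\bar Y$ in place of $Y$:
\begin{align}
\E[\B_j^\epsilon1_SY]&=\theta\omega\sqrt{c\epsilon}\;\E[\B(z_j)\Lambda_1(B)]+o(\sqrt\epsilon),\label{eq:m1}\\
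\E[\eta_01_SY]&=\theta\omega\big(1-\tfrac{c\epsilon}2\E\Lambda_2(B)\big)+o(\epsilon).\label{eq:m2}
\end{align}

To pass to $Y$, note that $|Y-\bar Y|\le2\cdot1_{\mathcal E}$. H\"older's inequality gives
\[
\E|\B_j^\epsilon|1_{\mathcal E}\le C\Pr(\mathcal E)^{9/10}=O(\epsilon^{3/5})=o(\sqrt\epsilon).
\]
On $\mathcal E$ we have $|\eta_0|\le C\sum_t(|\bar O_t|+\sqrt\epsilon|B_t^\epsilon|)$. So $\E|\eta_0|1_{\mathcal E}=O(\epsilon^{4/3}+\epsilon^{11/10})=o(\epsilon)$. This proves \eqref{eq:m1} and \eqref{eq:m2}.

\textbf{Step 4: identifying the probing measure.}
Let $r_i=R_i(1_SY)$, which is bounded by Step 1. By the definition of the projection, the left sides of \eqref{eq:m1} and \eqref{eq:m2} equal, respectively,
\[
\sqrt{c\epsilon}\sum_ir_i\mathcal K(z_j,z_i)+o(\sqrt\epsilon)\qquad\text{and}\qquad\sum_ir_i-c\epsilon\sum_ir_i|z_i|+o(\epsilon).
\]
With \eqref{eq:stein}, this shows that the signed measure $\sum_ir_i[z_i]-\theta\omega\mu$ has total mass $o(1)$, and that it integrates each $\mathcal K(z_j,\cdot)$ to $o(1)$. We have $\mathcal K(\cdot,0)=0$, and the matrix of $\mathcal K$ on distinct nonzero points is positive definite~\cite{sch}. Hence $\sum_ir_i[z_i]\to\theta\omega\mu$. Substituting this back into \eqref{eq:m2} gives
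\[
\sum_ir_i=\theta\omega(1+c\epsilon\Gamma)+o(\epsilon).
\]

By Lemma~\ref{lem:se} and \eqref{eq:angles}, the limit of $v(S)$ is $\epsilon\sum_ir_i(1-c\epsilon\rho_\theta(z_i))+o(\epsilon^2)$, which is \eqref{eq:v}. Finally $\tilde\xi'(\cos\vartheta)=\varrho+O(\vartheta^2)$. So the limit of $T$ is $\varrho\epsilon\sum_ir_i+O(\epsilon^3)$ with $S=\Omega$, which is \eqref{eq:T}. \qed

\section{Proof that the multi-step attack enlarges every interaction}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:mu}}

(a) For a finitely supported probability measure $\mu'$, we have $\E(\int\B\,d\mu')^2=2\int|z|\,d\mu'-2\spr(\mu')$. Applying this to each $\mu_t$ proves the formula for constant $d_t$. In general, let $W=\int\B\,d\mu$. Eq.~\eqref{eq:stein} gives $\E[W\Lambda_1(B)]=\E W^2$. By the Jensen and Cauchy--Schwarz inequalities, $\E\Lambda_2(B)\ge\E\Lambda_1(B)^2\ge\E W^2$. This is $\Gamma\le\spr(\mu)$.

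(b) The single-step case is immediate. For PGD, $\mu_t=[\min(t/N,1)]$. Clipping is 1-Lipschitz, so $d_0\le1/N<1$ and $\mu\ne[0]$. If $m=N$, clipping never acts, so $d_t=1/m$ and (a) applies.

If $m\ge3N$, then $B_t=\B(1)$ for all $t\ge N$, and almost surely no earlier $B_t$ has this value. When an entry $t<N$ is switched, the last $2N$ signs are therefore equal. A run of $2N$ equal signs drives the iterate to the corresponding end of $[-\epsilon,\epsilon]$ from any start. So $d_t(B)=0$ for $t<N$. Hence $\mu=[1]$ and $\Gamma=1-\frac12\E\B(1)^2=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $V_z(\theta)=-\theta\rho_\theta(z)$. The terms of \eqref{eq:v} that are linear in $\theta$ cancel in $\Delta v$. For $|S|=s$, the limit of $\Delta v(a,b|S)$ is thus
\begin{equation}\label{eq:dv}
c\,\omega\epsilon^2\int\Big[V_z\big(\tfrac{s+2}K\big)-2V_z\big(\tfrac{s+1}K\big)+V_z\big(\tfrac sK\big)\Big]d\mu(z)+o(\epsilon^2).
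\end{equation}
Let $\tau\in[0,1]$ be the first coordinate of $z$, and put $\chi=1-2\tau$. Then $\rho_\theta^2=|z|^2+\theta\chi$. For $0<\theta<1$,
\[
V_z''=-\frac \chi{\rho_\theta}+\frac{\theta \chi^2}{4\rho_\theta^3},\qquad V_0''=-\frac3{4\sqrt\theta}<0,\qquad V_1''=\frac1{\sqrt{1-\theta}}+\frac\theta{4(1-\theta)^{3/2}}>0 .
\]

\textbullet\ If $\tau\le1/2$, put $u=\theta \chi/\rho_\theta^2\in[0,1]$. Then $V_z''=-\sqrt{\chi/\theta}\,\sqrt u\,(1-u/4)$. The function $\sqrt u(1-u/4)$ increases strictly on $[0,1]$ to $3/4$. Also $\chi\le1$, and $u<1$ unless $z=0$. So $V_0''<V_z''\le0$ for $z\ne0$.

\textbullet\ If $\tau>1/2$, then $V_z''>0$. We have $|\chi|=2\tau-1\le\tau^2$, and $\rho_\theta>\tau\sqrt{1-\theta}$ unless $z=1$. So $V_z''<\tau V_1''\le V_1''$ for $z\ne1$.

Thus $V_z-V_0$ for $z\ne0$, and $V_1-V_z$ for $z\ne1$, are strictly convex and continuous on $[0,1]$. Their second differences are positive, and \eqref{eq:dv} gives (i) and (ii). The claim about PGD follows from Lemma~\ref{lem:mu}(b). Part (iii) holds because $V_0''<0<V_1''$ and $V_1''$ is strictly increasing. There are finitely many triples $(a,b,S)$, so one $\epsilon_0$ serves all of them. \qed

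\subsection{Proof of Proposition~\ref{prop:plain}}

Lemma~\ref{lem:se} and its proof apply with the linear updates $X_j=X+\frac\epsilon m\sum_{i<j}G_i$ and $Y=\frac1m\sum_{i<m}G_i$. Put $z_j=j/m$.

We show by induction that $\|O_j\|=O(\epsilon)$, which also keeps the queries in $\mathbb B$. Suppose that this holds before $j$. Then $X_i=X+\epsilon z_i\eta_0+o(\epsilon)$ for $i\le j$, so the first formula in \eqref{eq:angles} holds for these indices. The positions are distinct, so $(\eta_0,\B_1^\epsilon,\dots,\B_j^\epsilon)$ has a nonsingular limiting covariance. Hence $\|A_i\|=O(\epsilon^{-1/2})$. This gives $R_i(X_j)=\epsilon/m+O(\epsilon^{3/2})$ for $i<j$, and then $\|O_j\|=O(\epsilon)$ by \eqref{eq:G}.

In the same way, $R_i(1_SY)=\theta/m+O(\sqrt\epsilon)$. Also $Y=\eta_0+o(1)$, so all of \eqref{eq:angles} holds. The limit of $v(S)$ is
\[
\epsilon\sum_iR_i(1_SY)-\frac{c\,\epsilon^2\theta}m\sum_{i<m}\rho_\theta(i/m)+o(\epsilon^2).
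\]
The first term is additive over the units of $S$ and cancels in $\Delta v$. So \eqref{eq:dv} holds with $\omega$ replaced by $1$ and $\mu$ uniform on $\{0,\frac1m,\dots,\frac{m-1}m\}$.

The single-step attack is the case $m=1$, with $\mu=[0]$. Matching the norms multiplies its output by a factor that converges, as $n\to\infty$, to $\|Y\|=1+o(1)$. This does not affect the leading term of \eqref{eq:dv}. The strict convexity of $V_z-V_0$ finishes the proof. \qed

\section{Proofs of the results on transferability}\label{app:transfer}

Note that $\rho_\theta(z)^2=|z-\theta|^2+\theta(1-\theta)$. For $0<\theta<1$, the function $\rho_\theta$ is thus convex, and
\begin{equation}\label{eq:grad}
|\nabla\rho_\theta|=\sqrt{1-\theta(1-\theta)/\rho_\theta^2}\le1-\frac{\theta(1-\theta)}{2\rho_\theta^2}<1 .
\end{equation}
On the segment $[0,1]$ we have $\rho_1(\tau)=1-\tau$, so $F$ is convex and strictly increasing there.

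\subsection{Proof of Theorem~\ref{thm:transfer}}

Let $z$ be in the support of $\mu$. By convexity, $\rho_\theta\le M$ on the segment from $1$ to $z$. For $\theta\in\{1/K,1-1/K\}$ we have $\theta(1-\theta)=(K-1)/K^2$. Eq.~\eqref{eq:grad} gives
\[
F(z)-F(1)\le K\Big(1-\frac{K-1}{2K^2M^2}\Big)|z-1|-K|z-1|\le-\frac{|z-1|}{4M^2}.
\]
By Lemma~\ref{lem:mu}(a) and the triangle inequality, $\Gamma\le\spr(\mu)\le\int|z-1|\,d\mu$. Therefore $F(1)-\int F\,d\mu\ge\Gamma/(4M^2)$. Saturated PGD has $\mu=[1]$ and $\Gamma=0$, so \eqref{eq:T} and \eqref{eq:F} give the claim. \qed

\subsection{Proof of Proposition~\ref{prop:methods}}

(a) For MI, each $\mu_t$ is supported in $[0,1]$ and has an atom at $0$. For VR, each position has first coordinate in $[0,1]$ and a nonzero noise coordinate. For RAP, the output depends only on the outer signs, whose positions are $\min(t/N,1)-\nu$. For IL, the positions are $\nu\min(t/N,1)$. The argument of Lemma~\ref{lem:mu}(b) gives $\mu=[1-\nu]$ for RAP and $\mu=[\nu]$ for IL, with $\Gamma=0$ in both cases. Theorem~\ref{thm:main}(ii) applies to all four attacks.

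(b) Let $m=N$. Then $d_t=1/m$, and $\mu_t$ is uniform on $\{0,\frac1m,\dots,\frac tm\}$. Since $F$ is strictly increasing, $\int F\,d\mu_t<F(t/m)$ for $t\ge1$. So $I$ is smaller than for PGD, by \eqref{eq:F}. Lemma~\ref{lem:mu}(a) gives
\[
\Gamma=\frac1{6m^2}\sum_{t<m}\frac{t(t+2)}{t+1}>0,
\]
which tends to $1/12$. Since PGD has $\Gamma=0$, \eqref{eq:T} gives the comparison of $T$.

Let $m\ge5N$. The comparison of $I$ follows from (a). For $t\ge N$ we have
\[
B_t=\B(1)+\frac1{t+1}\sum_{t'<N}\big(\B(t'/N)-\B(1)\big),
\]
which is almost surely strictly monotone in $t$. So every pattern met in the definition of $d(B)$ has at most one sign change among its last $4N$ entries.

If the last $2N$ entries agree, then $\Phi$ equals their common value. Otherwise the pattern ends with at least $2N$ copies of a sign $e$, followed by $r<2N$ copies of $-e$, and $\Phi=e(1-r/N)$. In both cases $\Phi$ is the mean of the last $2N$ entries. Hence $d_t(B)=1/(2N)$ on these entries and $0$ elsewhere. Each of these $\mu_t$ has positive spread, so $\Gamma>0$ by Lemma~\ref{lem:mu}(a).

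(c) For VR with $m=N$, we have $d_t=1/m$. Each $\mu_t$ is uniform on $\ell$ points at mutual distance $\sqrt2\sigma$, so Lemma~\ref{lem:mu}(a) gives the value of $\Gamma$. RAP and IL were treated in (a). \qed

\subsection{Proof of Theorem~\ref{thm:front}}

Let $P$ be the distribution function of $\mu$, and let $\bar p=\int(1-\tau)\,d\mu=\int_0^1P(t)\,dt$. Convexity gives $F(\tau)\le F(1)-(1-\tau)(F(1)-F(0))$, so $\bar p\le p$. By Lemma~\ref{lem:mu}(a) and Jensen's inequality,
\[
\Gamma\le\spr(\mu)=\int_0^1P(t)(1-P(t))\,dt\le\bar p(1-\bar p).
\]
The right side is at most $1/4$, and it is at most $p(1-p)$ when $p\le1/2$.

The displayed attack outputs its second sign vector, so $d_1=1$ and $\mu=\mu_1=p[0]+(1-p)[1]$. Its reduction is $p$, and Lemma~\ref{lem:mu}(a) gives $\Gamma=\spr(\mu_1)=p(1-p)$. \qed

\end{document}
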